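# Infimal Convolution with an Arbitrary Convex Kernel in ℝⁿ: A Minty-Type Covering Theorem and the Dimension of the Minimal Time Projection

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the solution mapping of the infimal convolution of a proper lower semicontinuous function on $\mathbb R^n$ with a finite coercive convex kernel. For a Minkowski gauge this is the minimal time projection. With no smoothness or rotundity assumption, we cover each compact part of its graph by products of two translates of one convex set. Up to an arbitrarily small error, the total volume of these convex sets is at most a dimensional constant times the volume of the set of midpoints of the associated optimal paths. This is an affine invariant substitute for Minty's Lipschitz parametrization. For strictly convex kernels it gives an area inequality for every mapping $(x,y)\mapsto ax+by$ on the graph. For kernels with smoothness and convexity of power types $p$ and $q$, we find the best upper bound for the Hausdorff dimension of the graph, and we do the same for normal bundles of closed sets. In $\ell_p^3$ with $1<p\le2$, the supremum of the dimensions of normal bundles is $3-p/2$.

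**Keywords** Infimal convolution · Minimal time projection · Minty parametrization · Macbeath region · Normal bundle · Hausdorff dimension

**Mathematics Subject Classification (2020)** 49J52 · 49Q22 · 52A20 · 28A78

## 1 Introduction

Let $G$ be a compact convex subset of $X=\mathbb R^n$ with $0\in\operatorname{int}G$, let $\rho_G$ be its Minkowski gauge, and let $f:X\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). Put
$$T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big),\qquad \Pi_f(x):=\operatorname{Argmin}\big(f+\rho_G(x-\cdot)\big).$$
These are the value and the set of optimal terminal states when one minimizes $t+f(\zeta(t))$ subject to $\dot\zeta\in-G$ and $\zeta(0)=x$. Ivanov and Thibault [14] studied the subdifferentials of $T_f$ with no condition on the shape of $G$, and used them to locate $\Pi_f(x)$ for a given $x$. We ask how $\Pi_f(x)$ depends on $x$ in the same generality. It is convenient to allow any finite coercive convex kernel $\phi$ in place of $\rho_G$, and to write
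$$P(x):=\operatorname{Argmin}\big(f+\phi(x-\cdot)\big),\qquad m(x,y):=\tfrac12(x+y).$$

For $\phi=\|\cdot\|^2$ the graph of $P$ is monotone. By Minty's argument [19], $x$ and $y$ are Lipschitz functions of $m(x,y)$ on it. McCann, Pass and Warren [18] extended this rectifiability to nondegenerate $C^2$ costs. For uniformly convex $C^2$ norms, the corresponding theory of projections and normal bundles is developed in [13, 16]. Well-posedness and regularity of the minimal time problem under geometric conditions on $G$ are treated in [7, 11].

Without curvature assumptions this theory breaks down. Metric projections in strictly convex spaces need not be differentiable almost everywhere [21], and optimal velocities need not have bounded variation [4]. What is known to survive is a comparison of volumes *between* the endpoints of optimal trajectories [3, 5, 6, 15].

We show that the Lipschitz estimate itself survives, in the sense of volume, when balls are replaced by convex sets whose shape may vary. Call a *tube with base* $S$ a set $(\bar x+S)\times(\bar y+S)$, where $S=-S$ is nonempty, open, bounded and convex. Our results are the following.

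1. **Covering** (Theorem 4.1). Every compact $K\subset\operatorname{gph}P$ is covered by tubes with $\sum|S_i|\le\kappa_n|M(K)|+\eta$. Here $\eta>0$ is arbitrary, $\kappa_n$ depends only on $n$, and $M(K)$ is the set of midpoints of optimal paths joining the two projections of $K$.

2. **Area inequality** (Theorem 4.2). If $\phi$ is strictly convex, then for every Borel $K\subset\operatorname{gph}P$ and all reals $a,b$, of either sign,
$$\int_X\#\{(x,y)\in K: ax+by=z\}\,dz\le\kappa_n(|a|+|b|)^n\,|m(K)|.$$

3. **Dimension** (Theorems 5.1 and 5.2). If $\phi$ has smoothness and convexity of power types $p$ and $q$, with $1\le p\le2\le q<\infty$, then $\operatorname{gph}P$ has locally finite Hausdorff measure in dimension
$$s(n,\gamma):=n+(1-\gamma)\max_{k=0,\dots,n}\min\Big\{k,\frac{n-k}{\gamma}\Big\},\qquad\gamma:=\frac pq. \tag{1.1}$$
No smaller exponent is valid for all such kernels.

For $\phi=\rho_G$, the first result says that optimal segments fit into convex sets whose total volume is controlled by the volume that optimal trajectories sweep out. Besicovitch sets show that general families of segments have no such property, and disjointness does not help [1]. Testing a family of segments against all convex sets is familiar from the Kakeya problem, see [20].

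The closest earlier result that we know is the economic cap covering theorem of Ewald, Larman and Rogers [8] and Bárány and Larman [2], which concerns the boundary of a convex body. From it we borrow the use of maximal disjoint families of Macbeath regions [17]. Since $f$ is not convex here, we replace the convex body by an arbitrary order-convex set. The new ingredients are the averaging argument of Lemma 3.1 and the iteration in Theorem 3.1. The method is finite dimensional, and we do not determine the best $\kappa_n$.

Section 2 collects elementary facts. Section 3 proves the covering theorem for order-convex sets, Section 4 transfers it to $P$, and Section 5 deals with dimension.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,\delta)$ for open balls, $|\cdot|$ for outer Lebesgue measure and $\mathcal H^s$ for Hausdorff measure. Throughout, $f$ is proper and lsc, and the *kernel* $\phi:X\to\mathbb R$ is convex with $\phi\ge\alpha_0\|\cdot\|-\alpha_1$ for some $\alpha_0>0$ and $\alpha_1\in\mathbb R$. Put $u:=f\square\phi$. The set $\operatorname{gph}P=\{(x,y):y\in P(x)\}$ is closed, and
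$$u(x)\le f(y)+\phi(x-y),\quad\text{with equality and finite values on }\operatorname{gph}P. \tag{2.1}$$
When $f$ is the indicator function of a nonempty closed set $C$, we write $T_C,\Pi_C$ for $T_f,\Pi_f$. The mapping $\Pi_C$ also arises from the kernel $\rho_G^2$, which is strictly convex if $G$ is.

For $t>0$ let $\phi_t(w):=t\phi(w/t)$. By convexity,
$$\phi_{s+t}(w+w')\le\phi_s(w)+\phi_t(w'). \tag{2.2}$$
Equality holds if $w/s=w'/t$, and only then if $\phi$ is strictly convex.

Let $K\subset\operatorname{gph}P$ be nonempty and compact, with projections $K^1$ and $K^2$ on the two factors. On $K^1$ we have $u=\inf_{y\in K^2}(f(y)+\phi(\cdot-y))$, and on $K^2$ we have $f=\sup_{x\in K^1}(u(x)-\phi(x-\cdot))$. So both restrictions are Lipschitz. For $0<t<1$ set
$$A_t(z):=\min_{y\in K^2}\big(f(y)+\phi_t(z-y)\big),\qquad B_t(z):=\max_{x\in K^1}\big(u(x)-\phi_{1-t}(x-z)\big).$$
By (2.1), (2.2) and coercivity,
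$$A_t(z)-B_t(z)\ge\max\{0,\;2\alpha_0\|z\|-c\}, \tag{2.3}$$
where $c$ depends only on $\phi$ and on a bound for $K$. Define the compact sets
$$M_t(K):=\{z:A_t(z)=B_t(z)\},\qquad M(K):=M_{1/2}(K).$$
For $\phi=\rho_G$ we get
$$M(K)=\{z:\ \rho_G(x-z)+\rho_G(z-y)+f(y)=T_f(x)\text{ for some }x\in K^1,\ y\in K^2\}, \tag{2.4}$$
which is the set swept out by optimal trajectories from $K^1$ to $K^2$.

The first lemma is a form of the known volume comparison, and its proof follows [5, 6, 15].

**Lemma 2.1** *One has $|M_t(K)|\le2^n|M(K)|$ for $0<t<1$.*

*Proof* We treat $t>1/2$, the other case being symmetric. Let $(y_j)$ be dense in $K^2$. For $z\in M_t(K)$ let $y^k(z)$ be the first minimizer of $f(y)+\phi_t(z-y)$ among $y_1,\dots,y_k$, and put $F_k(z):=y^k(z)+(z-y^k(z))/(2t)$.

Suppose $F_k(z)=F_k(z')$, and write $y=y^k(z)$ and $y'=y^k(z')$. Split both segments at their common point and exchange the second parts. By (2.2),
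$$\phi_t(z-y')+\phi_t(z'-y)\le\phi_t(z-y)+\phi_t(z'-y').$$
So $y$ and $y'$ are both minimizers for both points. Hence $y=y'$ and $z=z'$. Thus $F_k$ is injective. It is a homothety on each of finitely many Borel pieces, so $|F_k(M_t(K))|=(2t)^{-n}|M_t(K)|$.

Any cluster point of a sequence $F_k(z_k)$ has the form $\zeta=y+(z-y)/(2t)$, where $z\in M_t(K)$ and $y$ attains $A_t(z)$. Then
$$A_{1/2}(\zeta)\le A_t(z)-\phi_{t-1/2}(z-\zeta)=B_t(z)-\phi_{t-1/2}(z-\zeta)\le B_{1/2}(\zeta),$$
so $\zeta\in M(K)$. Therefore $F_k(M_t(K))$ eventually lies in any given neighborhood of $M(K)$, and the inequality follows. □

**Lemma 2.2** *Assume that $\phi$ is strictly convex.*

(a) *The mapping $m$ is injective on $\operatorname{gph}P$.*

(b) *For nonempty compact $K\subset\operatorname{gph}P$, let $K'$ be the set of pairs $(x',y')=(\frac{3x+y}4,\frac{x+3y}4)$ with $(x,y)\in K$. Then $K'$ lies in the graph associated with the function $A_{1/4}$ and the kernel $\phi_{1/2}$, and for these data $M(K')=m(K)$.*

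(c) *For bounded $K\subset\operatorname{gph}P$ and $\delta,\eta>0$, there are compact sets $K_j\subset\operatorname{cl}K$ of diameter less than $\delta$ which cover $K$ and satisfy $\sum_j|m(K_j)|\le|m(K)|+\eta$.*

*Proof* (a) For two pairs of the graph, (2.1) gives
$$\phi(x-y)+\phi(\bar x-\bar y)\le\phi(x-\bar y)+\phi(\bar x-y).$$
If the midpoints agree, both arguments on the right equal the mean of those on the left. So $x-y=\bar x-\bar y$, and the pairs coincide.

(b) Let $(x,y)\in K$. By (2.1) and (2.2), $A_{1/4}(z)+\phi_{1/2}(x'-z)\ge u(x)-\frac14\phi(x-y)$ for all $z$. Equality holds at $z=y'$, where $A_{1/4}(y')=f(y)+\frac14\phi(x-y)$. This proves the first claim and the inclusion $m(K)\subset M(K')$. If $z\in M(K')$, there are $(x,y),(\bar x,\bar y)\in K$ with
$$f(\bar y)+\phi_{1/4}(\bar y'-\bar y)+\phi_{1/4}(z-\bar y')+\phi_{1/4}(x'-z)+\phi_{1/4}(x-x')=u(x).$$
By (2.1) and the equality case of (2.2), the four increments are equal. Hence $z=m(x,y)$.

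(c) By (a), the inverse of $m$ on the compact set $\operatorname{cl}K$ is uniformly continuous. Cover $m(K)$ by small closed cubes of total volume at most $|m(K)|+\eta$, and take their preimages in $\operatorname{cl}K$. □

## 3 A Covering Property of Order-Convex Sets

In this section $\Gamma\subset\mathbb R^D$ is a nonempty open convex cone whose closure contains no line. Write $a\prec b$ if $b-a\in\Gamma$, and set
$$J(a,b):=\{z:a\prec z\prec b\},\qquad I(\zeta):=J(-\zeta,\zeta).$$
These sets are open, bounded and convex. A set $N$ is *order-convex* if $J(a,b)\subset N$ whenever $a,b\in N$.

We first cover half of such a set economically by translates of $\Gamma$.

**Lemma 3.1** *Let $N$ be nonempty, open and order-convex, with $|N|<\infty$. Put $Z(y):=(y+\Gamma)\cap N$. There are finitely many points $y_j\in N$ with*
$$\Big|N\setminus\bigcup_jZ(y_j)\Big|\le\tfrac12|N|,\qquad\sum_j|Z(y_j)|\le3(4D)^D|N|.$$

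*Proof* Let $\theta:=1/(4D)$. For $y\in N$ we have $|Z(y)|>0$, and order-convexity gives $Z_\theta(y):=y+\theta(Z(y)-y)\subset Z(y)$. Define
$$\omega(x):=\int_N\frac{\mathbf 1_{Z_\theta(y)}(x)}{\theta^D|Z(y)|}\,dy,\qquad x\in N.$$
By Fubini's theorem, $\int_N\omega=|N|$.

Suppose $x=y+\theta(z-y)$ with $z\in Z(y)$. Then $y\prec x\prec z$, so $z\in Z(x)\subset Z(y)$. Consequently
$$|Z(y)|\ge|Z(x)|\qquad\text{and}\qquad y\in x-\frac\theta{1-\theta}\big(Z(x)-x\big).$$
It follows that $\omega(x)\le(1-\theta)^{-D}\le4/3$.

If $U\subset N$ is measurable and $|U|>|N|/2$, we obtain $\int_U\omega>|N|/3$. By Fubini's theorem again, some $y\in N$ satisfies
$$|U\cap Z(y)|\ge\tfrac13\theta^D|Z(y)|. \tag{3.1}$$

Start with $U_1:=N$. As long as $|U_j|>|N|/2$, choose among the points satisfying (3.1) for $U_j$ a point $y_j$ for which $|U_j\cap Z(y_j)|$ is at least half of its supremum. Put $U_{j+1}:=U_j\setminus Z(y_j)$.

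Suppose that this never stops. Then $U:=\bigcap U_j$ has $|U|\ge|N|/2$, so $\int_U\omega\ge|N|/3$, which still yields a point $y$ satisfying (3.1) for $U$. This point is admissible at every step, so every step removes measure at least $|U\cap Z(y)|/2>0$. That is impossible, and the process stops. The second estimate follows by summing (3.1) over the disjoint sets $U_j\cap Z(y_j)$. □

Let $\mathcal L$ be any family of affine mappings $\ell(s)=\ell(0)+s\dot\ell$ from $\mathbb R$ to $\mathbb R^D$ with $\dot\ell\in\Gamma$. For $r>0$ the set
$$N_r(\mathcal L):=\bigcup_{\ell,\ell'\in\mathcal L}J\big(\ell(-r),\ell'(r)\big)$$
is open and order-convex. It increases with $r$ and with $\mathcal L$.

**Theorem 3.1** *Assume $|N_1(\mathcal L)|<\infty$. There are a countable partition of $\mathcal L$ into nonempty classes $\mathcal L_i$, points $y_i\in N_1(\mathcal L)$, vectors $\zeta_i\in\Gamma$ and numbers $\lambda_i\ge1$ with the following properties.*

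(a) *$\ell(0)-y_i\in I(\zeta_i)$ and $\dot\ell\in I(\zeta_i)$ for every $\ell\in\mathcal L_i$.*

(b) *$\sum_i\lambda_i^D|I(\zeta_i)|\le c_D|N_1(\mathcal L)|$, where $c_D$ depends only on $D$.*

(c) *Some $\ell_i\in\mathcal L_i$ satisfies $y_i\prec\ell_i(1/2)$ and $\zeta_i\prec\lambda_i(\ell_i(1)-y_i)$.*

*Proof* For $k\ge0$ put
$$r_k:=\frac14+\frac1{4(k+1)},\qquad\Lambda_k:=\frac2{r_k-r_{k+1}}=8(k+1)(k+2).$$
We define decreasing families $\mathcal L^k$, starting from $\mathcal L^0:=\mathcal L$. If $\mathcal L^k\neq\emptyset$, let $Y_k$ be the finite set given by Lemma 3.1 for $N^k:=N_{r_k}(\mathcal L^k)$, and put
$$\mathcal L^{k+1}:=\{\ell\in\mathcal L^k:\ \ell(r_{k+1})\notin Y_k+\Gamma\}.$$
Every point of $N^{k+1}$ precedes $\ell(r_{k+1})$ for some $\ell\in\mathcal L^{k+1}$. Hence $N^{k+1}\subset N^k\setminus(Y_k+\Gamma)$, and therefore
$$|N^k|\le2^{-k}|N_1(\mathcal L)|.$$
No $\ell$ belongs to all $\mathcal L^k$, since the nonempty open set $J(\ell(-1/4),\ell(1/4))$ would then lie in all $N^k$. So we can assign to each $\ell$ the index $k$ with $\ell\in\mathcal L^k\setminus\mathcal L^{k+1}$, and a point $y\in Y_k$ with $y\prec\ell(r_{k+1})$.

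Fix $k$ and $y$, and consider the mappings assigned to them. For these put $z_\ell:=\ell(r_k)-y$, so that
$$0\prec2\dot\ell/\Lambda_k\prec z_\ell.$$
Choose among them a maximal family $(\ell_i)$ for which the sets $J(z_{\ell_i}/2,z_{\ell_i})$ are pairwise disjoint. It is countable. Translated by $y$, these sets lie in $(y+\Gamma)\cap N^k$, whence
$$\sum_i|J(z_{\ell_i}/2,z_{\ell_i})|\le|(y+\Gamma)\cap N^k|. \tag{3.2}$$
Set $y_i:=y$, $\lambda_i:=\Lambda_k$ and $\zeta_i:=\Lambda_kz_{\ell_i}$. Place each $\ell$ in a class $\mathcal L_i$ such that $J(z_\ell/2,z_\ell)$ meets $J(z_{\ell_i}/2,z_{\ell_i})$. Then $\ell_i\in\mathcal L_i$, and (c) holds.

For $\ell\in\mathcal L_i$ we have $z_\ell\prec2z_{\ell_i}$. Thus $0\prec\dot\ell\prec\zeta_i$ and
$$-\zeta_i\prec z_\ell-r_k\dot\ell=\ell(0)-y\prec\zeta_i,$$
which is (a).

Finally, $|I(\zeta_i)|=(4\Lambda_k)^D|J(z_{\ell_i}/2,z_{\ell_i})|$. Collect the classes for all $k$ and $y$. By (3.2) and Lemma 3.1, the sum in (b) is at most
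$$3(16D)^D\,|N_1(\mathcal L)|\sum_{k\ge0}\Lambda_k^{2D}2^{-k},$$
and the series converges. □

## 4 Covering Properties of the Minimal Time Projection

For $w\in X$ and $\varepsilon>0$ consider the Macbeath region of the kernel,
$$\Delta(w,\varepsilon):=\{z\in X:\ \phi(w+z)+\phi(w-z)<2\phi(w)+2\varepsilon\}.$$
It is open, convex and symmetric, and $\tau\Delta(w,\varepsilon)\subset\Delta(w,\tau\varepsilon)$ for $0<\tau\le1$. The following is our main theorem.

**Theorem 4.1** *Let $K\subset\operatorname{gph}P$ be nonempty and compact, and let $\eta>0$. For every sufficiently small $\varepsilon>0$ there is a countable partition of $K$ into nonempty sets $K_i$, together with open bounded symmetric convex sets $S_i$, numbers $\lambda_i\ge1$ and points $w_i$, such that:*

(a) *$K_i\subset(\bar x+S_i)\times(\bar y+S_i)$ for every $(\bar x,\bar y)\in K_i$;*

(b) *$\sum_i\lambda_i^n|S_i|\le\kappa_n|M(K)|+\eta$, where $\kappa_n$ depends only on $n$;*

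(c) *$\Delta(x-y,\varepsilon)\subset S_i\subset\lambda_i\Delta(w_i,\varepsilon)$ for $(x,y)\in K_i$, and $\|w_i\|\le R$, where $R$ depends only on $\phi$ and on a bound for $K$.*

*If $\phi$ is strictly convex, the same holds with $m(K)$ in place of $M(K)$.*

*Proof* Let $0<\varepsilon\le1$, $D:=n+2$ and
$$\Gamma:=\{(t,w,h)\in\mathbb R\times X\times\mathbb R:\ t>0,\ h>\phi_t(w)\}.$$
This is an open convex cone, and by coercivity its closure contains no line. To $(x,y)\in K$ associate the affine mapping with
$$\ell(-1)=(0,y,f(y)-\varepsilon/2),\qquad\ell(1)=(1,x,u(x)+\varepsilon/2).$$
By (2.1), $\dot\ell=\frac12(1,x-y,\phi(x-y)+\varepsilon)\in\Gamma$. For the resulting family $\mathcal L$,
$$N_1(\mathcal L)=\{(t,z,h):\ 0<t<1,\ A_t(z)-\varepsilon/2<h<B_t(z)+\varepsilon/2\}.$$
By (2.3), dominated convergence and Lemma 2.1, as $\varepsilon\downarrow0$,
$$\frac{|N_1(\mathcal L)|}\varepsilon=\int_0^1\!\!\int_X\Big(1-\frac{A_t-B_t}\varepsilon\Big)^+dz\,dt\longrightarrow\int_0^1|M_t(K)|\,dt\le2^n|M(K)|. \tag{4.1}$$

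For $\zeta\in\Gamma$ let $\Sigma(\zeta):=\{z:(0,z,h)\in I(\zeta)\text{ for some }h\}$. This set increases with $\zeta$ in the order $\prec$. Writing out the conditions $\zeta\pm(0,z,h)\in\Gamma$ gives
$$\Sigma(\zeta)=\tau\Delta(w,e)\qquad\text{for }\zeta=\tau(1,w,\phi(w)+e). \tag{4.2}$$
Apply Theorem 3.1, let $K_i$ correspond to $\mathcal L_i$, and put $S_i:=4\Sigma(\zeta_i)$.

(a) For $\ell,\ell'\in\mathcal L_i$, the vectors $\ell(\pm1)-\ell'(\pm1)$ lie in $4I(\zeta_i)$ and have first coordinate zero. This proves (a).

(c) The first inclusion follows from $\dot\ell\prec\zeta_i$ and (4.2). For the second, write $y_i=(t,z,h)$, let $\ell_i$ correspond to $(x,y)$, and write
$$\ell_i(1)-y_i=\tau(1,w_i,\phi(w_i)+e).$$
Since $y_i\prec\ell_i(1/2)$, we have $1/4<\tau=1-t<1$. By (2.3), $z$ is bounded, hence so is $w_i=(x-z)/\tau$. Moreover,
$$h>A_t(z)-\varepsilon/2\ge B_t(z)-\varepsilon/2\ge u(x)-\tau\phi(w_i)-\varepsilon/2,$$
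which means that $\tau e<\varepsilon$. Theorem 3.1(c) and (4.2) now give $S_i\subset4\lambda_i\Delta(w_i,\varepsilon)$. We rename $4\lambda_i$ as $\lambda_i$.

(b) Let $I_0$ be the section of $I(\zeta_i)$ by $\{t=0\}$, and take $\ell\in\mathcal L_i$. The convex set $I(\zeta_i)$ contains $I_0$ and $\pm\dot\ell$. Hence $|I(\zeta_i)|\ge|I_0|/(n+2)$, where $|I_0|$ is the $(n+1)$-dimensional volume. The length of the fiber of $I_0$ over $z\in\Sigma(\zeta_i)$ is a nonnegative concave function of $z$. It is at least $\varepsilon$ at $z=0$, because $I(\dot\ell)\subset I(\zeta_i)$. Thus $|I_0|\ge\varepsilon|\Sigma(\zeta_i)|/(n+1)$, and
$$|S_i|\le4^n(n+1)(n+2)\,|I(\zeta_i)|/\varepsilon.$$
Now (b) follows from Theorem 3.1(b) and (4.1).

If $\phi$ is strictly convex, apply what we have proved, with $\varepsilon/2$, to the set $K'$ of Lemma 2.2(b), and double the sets $S_i$. Assertion (a) carries over because $x=\frac32x'-\frac12y'$ and $y=\frac32y'-\frac12x'$. Assertion (c) carries over because the Macbeath region of $\phi_{1/2}$ at $(w/2,\varepsilon/2)$ is $\frac12\Delta(w,\varepsilon)$. We enlarge $\kappa_n$ by the factor $2^n$. □

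The first corollary needs no assumption on the shape of the dynamics.

**Corollary 4.1** *Let $K\subset\operatorname{gph}\Pi_f$ be nonempty and compact, let $M(K)$ be given by (2.4), and let $\eta>0$. There are finitely many open convex sets $Q_i$ such that each segment $[x,y]$ with $(x,y)\in K$ lies in one of them, and*
$$\sum_i|Q_i|\le2^n\kappa_n|M(K)|+\eta.$$
*In particular, if $|M(K)|=0$, then the union of the full lines carrying the nondegenerate segments is negligible.*

*Proof* For $\phi=\rho_G$ one has $w\in\Delta(w,\varepsilon)$. Hence $x-y\in S_i$ for $(x,y)\in K_i$, and $[x,y]\subset Q_i:=\bar x+2S_i$ for a fixed $(\bar x,\bar y)\in K_i$. By compactness finitely many sets $Q_i$ suffice. The segments dilated by $\lambda\ge1$ about their midpoints are covered by homothetic copies of the $Q_i$ with ratio $\lambda$, which gives the last assertion. □

We turn to the analogue of Minty's theorem. For $K\subset X\times X$ put
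$$\mathcal A(K):=\sup_{\delta>0}\ \inf\sum_i|S_i|,$$
where the infimum runs over countable covers of $K$ by tubes with bases $S_i\subset B(0,\delta)$. If only balls were allowed as bases, this quantity would be comparable to $\mathcal H^n(K)$.

**Theorem 4.2** *Assume that $\phi$ is strictly convex.*

(a) *Every bounded $K\subset\operatorname{gph}P$ satisfies $|m(K)|\le\mathcal A(K)\le\kappa_n|m(K)|$.*

(b) *For every Borel $K\subset\operatorname{gph}P$ and all $a,b\in\mathbb R$,*
$$\int_X\#\{(x,y)\in K: ax+by=z\}\,dz\le\kappa_n(|a|+|b|)^n|m(K)|.$$

*Proof* (a) The image under $m$ of a tube is a translate of its base, which gives the first inequality. For the second, apply Theorem 4.1 to each nonempty set $K_j$ of Lemma 2.2(c), with error $2^{-j}\eta$. Since $\operatorname{diam}K_j<\delta$, the bases may be intersected with $B(0,\delta)$.

(b) Let $\pi(x,y):=ax+by$. It maps a tube with base $S$ into a translate of $(|a|+|b|)S$. By (a),
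$$|\pi(K\cap Q)|\le\kappa_n(|a|+|b|)^n|m(K\cap Q)|$$
for each half-open dyadic cube $Q\subset X\times X$. All these images are analytic, hence measurable. For cubes of one generation the sets $m(K\cap Q)$ are disjoint, by Lemma 2.2(a). As the generation increases, $\sum_Q\mathbf 1_{\pi(K\cap Q)}$ increases to the integrand. We conclude by monotone convergence. □

For $ab\ge0$, a bound for $|\pi(K)|$ is of the type proved in [5, 6]. The point of (b) is the case $ab<0$, in which trajectories are prolonged past their endpoints and may cross. Assertion (a) also has a pointwise form.

**Corollary 4.2** *Let $\phi$ be strictly convex. For almost every $z=m(x,y)$ with $(x,y)\in\operatorname{gph}P$, there are arbitrarily small tubes $U\ni(x,y)$ whose bases $S$ satisfy $|m(U\cap\operatorname{gph}P)|\ge|S|/(2\kappa_n)$.*

*Proof* Let $K\subset\operatorname{gph}P$ be a bounded set of pairs contained in no such tube with $S\subset B(0,\delta)$. Covering $K$ by tubes that meet it, we obtain $|m(K)|\le\mathcal A(K)/(2\kappa_n)\le|m(K)|/2$. So $|m(K)|=0$. The exceptional pairs form a countable union of such sets $K$. □

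For a nonempty closed set $C$ and $r>0$, define
$$\operatorname{Nor}_r(C):=\{(y,v)\in C\times\operatorname{bd}G:\ y\in\Pi_C(y+rv)\}.$$
This set is closed. It decreases with $r$, by [14, Proposition 3.3]. The *normal bundle* of $C$ is $\operatorname{Nor}(C):=\bigcup_{r>0}\operatorname{Nor}_r(C)$.

**Corollary 4.3** *Let $G$ be strictly convex, let $C$ be compact and let $0<r\le R$. Let $\nu(z)$ be the number of $(y,v)\in\operatorname{Nor}_r(C)$ with $z\in y+[-R,R]v$. Then*
$$\int_{X\setminus C}\nu(z)\,dz\le2\kappa_n(3R/r)^n\,|\{0<T_C\le r\}|.$$

*Proof* Apply Theorem 4.2(b) with the kernel $\rho_G^2$ to $K:=\{(x,y):y\in\Pi_C(x),\ 0<T_C(x)\le r\}$ and to the two mappings $(x,y)\mapsto y\pm(R/r)(x-y)$. Note that $m(K)\subset\{0<T_C\le r\}$. □

For the mean number of normals to a convex body, see [12].

Now let $\mu$ be a probability measure on $X\times X$ which minimizes $\int\phi(x-y)\,d\mu$ among the measures with the same marginals, the minimum being finite. Its support is cyclically monotone for this cost, and is therefore contained in $\operatorname{gph}P$ for some proper lsc $f$ (see [10, Section 2]).

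**Corollary 4.4** *Let $\phi$ be strictly convex and let $\mu$ be such an optimal plan. If, for some reals $a,b$, the law of $ax+by$ has a density bounded by $L$, then the law of $(x+y)/2$ has a density bounded by $\kappa_n(|a|+|b|)^nL$.*

*Proof* For a Borel set $E$ put $K:=m^{-1}(E)\cap\operatorname{supp}\mu$. With $\pi$ as above, $\mu(K)\le L|\pi(K)|\le\kappa_n(|a|+|b|)^nL|E|$. □

## 5 Dimension of the Graph and of the Normal Bundle

Let $1\le p\le2\le q<\infty$ and $\gamma:=p/q$. A kernel $\phi$ is *of type $(p,q)$* if for every $R$ there is $c>0$ with
$$c\|h\|^q\le\phi(w+h)+\phi(w-h)-2\phi(w)\le c^{-1}\|h\|^p\qquad(\|w\|,\|h\|\le R).$$
Such a kernel is strictly convex. The set $G$ is *of type $(p,q)$* if for some $c>0$
$$c\|v-v'\|^q\le\langle x^*,v-v'\rangle\le c^{-1}\|v-v'\|^p\qquad(v,v'\in\operatorname{bd}G,\ x^*\in\partial\rho_G(v)).$$
For $p=1$ the upper bounds always hold, so no smoothness is required. For $1<p\le2$, the kernel $\sum|w_i|^p$ and the $\ell_p$ ball are of type $(p,2)$.

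**Theorem 5.1** *Let $\phi$ be of type $(p,q)$ and let $s=s(n,\gamma)$ be given by (1.1). Every bounded $K\subset\operatorname{gph}P$ satisfies*
$$\mathcal H^s(K)\le c\,|m(K)|,$$
*where $c$ depends only on $n,p,q,\phi$ and on a bound for $K$.*

*Proof* The constants $c_j$ below have the stated dependence. First let $K$ be nonempty and compact, and apply Theorem 4.1 with $\varepsilon<1$ small. By assertion (c) and John's theorem, $S_i$ lies in a rectangular box with sides $\sigma_1,\dots,\sigma_n$ such that $\prod_j\sigma_j\le c_1|S_i|$ and
$$l:=c_1^{-1}\varepsilon^{1/p}\le\sigma_j\le L:=c_1\lambda_i\varepsilon^{1/q}.$$
So $K_i$ lies in a box in $X\times X$ whose sides $\tau_1\ge\dots\ge\tau_{2n}$ are the $\sigma_j$, each taken twice. Put $j_0:=\lceil s\rceil-1$. Covering this box by cubes of side $\tau_{j_0+1}$ bounds the Hausdorff content:
$$\mathcal H^s_\infty(K_i)\le c_2\Phi,\qquad\Phi:=\tau_1\cdots\tau_{j_0}\tau_{j_0+1}^{\,s-j_0}.$$
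Here $\Phi$ is the singular value function of [9].

The number $\log\Phi$ is the maximum of $\sum\omega_j\log\tau_j$ over $0\le\omega_j\le1$ with $\sum\omega_j=s$. Hence $\log(\Phi/\prod\sigma_j)$ is a convex function of $(\log\sigma_j)\in[\log l,\log L]^n$, and is maximal at a vertex. At a vertex with $k$ sides equal to $L$,
$$\frac\Phi{\prod\sigma_j}=L^{\min\{s,2k\}-k}\;l^{\,(s-2k)^+-(n-k)}\le c_3\lambda_i^n\,\varepsilon^{e_k/p},$$
where
$$e_k=\max\{\gamma(s-k),\ s-2k+\gamma k\}-(n-k).$$
The inequality $e_k\ge0$ is equivalent to $s\ge n+(1-\gamma)\min\{k,(n-k)/\gamma\}$, which holds by (1.1). Thus $\mathcal H^s_\infty(K_i)\le c_4\lambda_i^n|S_i|$. Summing and letting $\eta\downarrow0$, we get
$$\mathcal H^s_\infty(K)\le c_5|m(K)|.$$

For bounded $K$, apply this to the sets of Lemma 2.2(c). On sets of diameter less than $\delta$ one has $\mathcal H^s_\delta=\mathcal H^s_\infty$. So $\mathcal H^s_\delta(K)\le c_5|m(K)|$ for all $\delta>0$. □

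For $p=q=2$ we recover the classical exponent $n$. In general, the inequality in the proof of Lemma 2.2(a) shows that $m^{-1}$ is Hölder of order $\gamma$ on bounded parts of the graph. That alone gives the exponent $n(2-\gamma)$, which is larger than (1.1) whenever $\gamma<1$.

**Corollary 5.1** *Let $G\subset\mathbb R^{n+1}$ be of type $(p,q)$, and let $C\subset\mathbb R^{n+1}$ be nonempty and closed. Each $\operatorname{Nor}_r(C)$ has locally finite $\mathcal H^{s(n,\gamma)}$ measure. In particular, $\dim\operatorname{Nor}(C)\le s(n,\gamma)$.*

*Proof* Fix $(y_0,v_0)\in\operatorname{Nor}_r(C)$. Choose orthonormal coordinates $(t,w)$ with $v_0$ on the positive $t$-axis. Choose $t_0<t_1$ strictly between the first coordinates of $y_0$ and $y_0+rv_0$. Put
$$f:=T_C(t_0,\cdot),\qquad\phi:=\rho_G(t_1-t_0,\cdot),\qquad V(w):=(t_1-t_0,w)/\phi(w).$$
The mapping $V$ is bi-Lipschitz on bounded sets. For $x^*\in\partial\rho_G(V(w))$,
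$$\phi(w+h)-\phi(w)-\langle x^*,(0,h)\rangle=\phi(w+h)\,\langle x^*,V(w)-V(w+h)\rangle.$$
Adding these identities for $h$ and $-h$ shows that $\phi$ is of type $(p,q)$.

For $(y,v)\in\operatorname{Nor}_r(C)$ near $(y_0,v_0)$, the segment $[y,y+rv]$ contains points $(t_0,y')$ and $(t_1,x')$. Along it $T_C(y+\tau v)=\tau$, so $T_C(t_1,x')=f(y')+\phi(x'-y')$. By sublinearity of $\rho_G$, $T_C(t_1,x')\le f+\phi(x'-\cdot)$ everywhere. Hence the pairs $(x',y')$ form a bounded subset of $\operatorname{gph}P$. Since $v=V(x'-y')$ and $y=(t_0,y')-f(y')v$ are Lipschitz functions on this subset, Theorem 5.1 applies. □

It remains to show that (1.1) cannot be lowered. For $0<\beta<1/4$ put $N_\beta:=\lfloor1/(2\beta)\rfloor$ and
$$F_\beta:=\Big\{\sum_{j\ge1}2d_j\beta^j:\ d_j\in\{0,\dots,N_\beta-1\}\Big\}\subset[0,1].$$
If the digits of two points first differ in position $j$, their distance lies between $\beta^j$ and $\beta^{j-1}$. Fix $1\le k<n$ and write $h=(h',h'')\in\mathbb R^{n-k}\times\mathbb R^k$.

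**Lemma 5.1** *Let $b_0\in\mathbb R^k$, $\mathcal B:=b_0+F_\beta^k$ and $W:=(\{0\}\times\mathcal B)+[-1,1]^n$. Suppose that $\phi:W\to\mathbb R$, $g:\mathcal B\to\mathbb R^k$ and $c>0$ satisfy, for all $b,\bar b\in\mathcal B$ and $h\in[-1,1]^n$,*
$$\begin{gathered}\|g(b)-g(\bar b)\|\le c^{-1}\|b-\bar b\|^{q-1},\\ \phi((0,b)+h)-\phi(0,b)-\langle g(b),h''\rangle\ge c(\|h'\|^p+\|h''\|^q).\end{gathered} \tag{5.1}$$
*Then there are a compact $E\subset[0,1]^n$ and continuous mappings $w:E\to\{0\}\times\mathcal B$ and $v:E\to\mathbb R$ with*
$$v(\bar x)-v(x)\le\phi(w(x)+\bar x-x)-\phi(w(x))\qquad(x,\bar x\in E) \tag{5.2}$$
*and $\dim\operatorname{gph}w\ge d(\beta)$. The number $d(\beta)$ depends only on $n,k,\gamma,\beta$, and it tends to $n+(1-\gamma)\min\{k,(n-k)/\gamma\}$ as $\beta\downarrow0$.*

*Proof* Let $\alpha:=\beta^{1/\gamma}$, so that $\alpha^p=\beta^q$. Let $E:=F_\alpha^{n-k}\times F_\beta^k$, with points $x=(\xi,\tau)$. Put $Q:=\min\{N_\alpha^{n-k},N_\beta^k\}$. Choose a mapping
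$$\sigma:\{0,\dots,N_\alpha-1\}^{n-k}\to\{0,\dots,N_\beta-1\}^k$$
each of whose fibers contains a fraction at most $2/Q$ of its domain. Let $\varkappa<1$ be an integer power of $\beta$, to be chosen. If $\xi$ has digit vectors $d_j$, set
$$b(\xi):=b_0+\varkappa\sum_{j\ge1}2\sigma(d_j)\beta^j\in\mathcal B,\qquad w(\xi,\tau):=(0,b(\xi)).$$
Let $\xi^{[j]}$ be obtained from $\xi$ by replacing all digits after position $j$ by zero, and put $g_j(\xi):=g(b(\xi^{[j]}))$. Let $\tau=\sum_j\tau_j$ be the digit expansion of $\tau$, so that $\|\tau_j\|\le\sqrt k\,\beta^{j-1}$. Define
$$v(\xi,\tau):=\sum_{j\ge1}\langle g_j(\xi),\tau_j\rangle.$$
Then $v(\bar x)-v(x)-\langle g(b(\xi)),\bar\tau-\tau\rangle$ equals
$$\sum_j\langle g_j(\bar\xi)-g_j(\xi),\bar\tau_j\rangle+\sum_j\langle g_j(\xi)-g(b(\xi)),\bar\tau_j-\tau_j\rangle.$$

Let $i$ and $l$ be the first positions at which the digits of $\xi,\bar\xi$ and of $\tau,\bar\tau$ differ, possibly $+\infty$. The first sum has only terms with $j\ge i$, and the second only terms with $j\ge l$. By the first inequality in (5.1), their total is at most
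$$c_1\varkappa^{q-1}(\beta^{iq}+\beta^{lq})\le c_1\varkappa^{q-1}\big(\|\bar\xi-\xi\|^p+\|\bar\tau-\tau\|^q\big),$$
with $c_1$ independent of $\varkappa$. For small $\varkappa$, the second inequality in (5.1) yields (5.2).

Equip $\operatorname{gph}w$ with the probability measure for which all digits of $\xi$ and $\tau$ are independent and uniform. For $0<r<1$ put $i:=\lfloor\log r/\log\alpha\rfloor$ and $l:=\lfloor\log r/\log\beta\rfloor$. On a subset of diameter less than $\varkappa r$, the following are constant: the digits $d_1,\dots,d_i$, the first $l$ digits of $\tau$, and $\sigma(d_{i+1}),\dots,\sigma(d_l)$. Its measure is therefore at most
$$N_\alpha^{-(n-k)i}N_\beta^{-kl}(2/Q)^{l-i}\le c_2r^{d(\beta)},$$
where
$$d(\beta):=\frac{\gamma(n-k)\log N_\alpha+k\log N_\beta+(1-\gamma)\log(Q/2)}{\log(1/\beta)}.$$
This has the stated limit, and the mass distribution principle finishes the proof. □

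**Theorem 5.2** *Let $s'<s(n,\gamma)$.*

(a) *There are a kernel of type $(p,q)$ on $\mathbb R^n$ and a locally Lipschitz $f$ such that $\operatorname{gph}P$ contains a compact set of dimension greater than $s'$.*

(b) *There are a symmetric $G\subset\mathbb R^{n+1}$ of type $(p,q)$ and a compact $C$ with $\dim\operatorname{Nor}(C)>s'$.*

*If $p>1$ and $q=2$, one may take the kernel $\sum|w_i|^p$ in* (a) *and the $\ell_p$ ball in* (b).

*Proof* For $n=1$ we have $s(n,\gamma)=1$, and it suffices to take $f=0$ and a singleton $C$. Let $n\ge2$. Choose $1\le k<n$ attaining the maximum in (1.1), and $\beta$ with $d(\beta)>s'$.

(a) Let $\psi(0)=\psi'(0)=0$ and $\psi''(t):=\operatorname{dist}(|t|,F_\beta)^{q-2}$, read as $1$ when $q=2$. There is $c>0$ such that every interval of length $r$ contains a subinterval of length $cr$ at distance at least $cr$ from $F_\beta\cup-F_\beta$. Hence
$$\psi(t+h)-\psi(t)-\psi'(t)h\ge c'|h|^q$$
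for some $c'>0$. Also $|\psi'(t+h)-\psi'(t)|\le|h|^{q-1}$ for $t\in F_\beta$. So
$$\phi(w):=\sum_{i\le n-k}\big(|w_i|^p+w_i^2\big)+\sum_{i>n-k}\psi(w_i)$$
is an even kernel of type $(p,q)$. It satisfies (5.1) with $b_0=0$ and $g(b)=(\psi'(b_i))_i$. For $p>1$ and $q=2$, the kernel $\sum|w_i|^p$ satisfies (5.1) with $b_0=(1,\dots,1)$ and $g(b)=(pb_i^{p-1})_i$.

In either case apply Lemma 5.1 and put $f(y):=\max_{x\in E}(v(x)-\phi(x-y))$. Then $f+\phi(x-\cdot)\ge v(x)$ for $x\in E$, and (5.2) gives equality at $x-w(x)$. So $\operatorname{gph}P$ contains $\{(x,x-w(x)):x\in E\}$, which is linearly isomorphic to $\operatorname{gph}w$.

(b) Suppose first that the function $\phi_0(w):=\min\{t:(t,w)\in G\}$ is defined and continuous on $W$ and satisfies (5.1). Apply Lemma 5.1 to it and put
$$Y(x):=\big(v(x)-\phi_0(w(x)),\,x-w(x)\big),\qquad C:=Y(E).$$
By (5.2), the point $(v(\bar x),\bar x)-Y(x)$ lies on or below the graph of $\phi_0$, hence outside $\operatorname{int}G$. For $\bar x=x$ it lies on $\operatorname{bd}G$. Thus
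$$\big(Y(x),(\phi_0(w(x)),w(x))\big)\in\operatorname{Nor}_1(C).$$
A linear mapping sends these pairs onto $\operatorname{gph}w$, so $\dim\operatorname{Nor}(C)>s'$.

It remains to construct $G$. Let $\theta(t):=t^2$ for $|t|\le1/2$ and $\theta(t):=|t|-1/4$ otherwise. With the first kernel $\phi$ of (a), set
$$G:=\{(t,w):\theta(t)+\phi(w)\le R\},\qquad R>\max_W\phi+1/4.$$
Then $\phi_0=\phi-R-1/4$ on $W$, so (5.1) holds.

To check the type of $G$, take boundary points $(t,w)$ and $(\bar t,\bar w)$. Up to a factor bounded above and below, the pairing in the definition equals $D_\theta+D_\phi$. These are the first order Taylor remainders of $\theta$ and $\phi$, taken at $t$ and $w$ with suitable subgradients and evaluated at $\bar t$ and $\bar w$. The upper bound is immediate, and $D_\phi\ge c\|w-\bar w\|^q$. If the interval between $t$ and $\bar t$ meets $[-1/4,1/4]$, then $D_\theta\ge c|t-\bar t|^2$. Otherwise
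$$|t-\bar t|\le2|\theta(t)-\theta(\bar t)|=2|\phi(w)-\phi(\bar w)|\le c^{-1}\|w-\bar w\|.$$
So $G$ is of type $(p,q)$.

Finally, let $p>1$ and $q=2$, and let $G$ be the $\ell_p$ ball of large radius $R$. Then $\phi_0(w)=\chi(\sum|w_i|^p)$ with $\chi(\tau)=-(R^p-\tau)^{1/p}$. On the relevant interval $\chi$ is smooth and convex with $\chi'>0$, so $\phi_0$ inherits (5.1) from $\sum|w_i|^p$. Rescaling $G$ does not change the dimension of $\operatorname{Nor}(C)$. □

For $n=2$, formula (1.1) reads $s=3-\gamma$. By Corollary 5.1 and Theorem 5.2, the supremum of the dimensions of normal bundles of closed subsets of $\ell_p^3$, $1<p\le2$, is therefore $3-p/2$. For $n\ge2$ and $\gamma<1$, Theorem 5.2(a) gives compact graphs of dimension greater than $n$. Hence the convex sets in Theorems 4.1 and 4.2 cannot be replaced by balls.
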